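# Regression by log-concave likelihood: a distribution-free oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen, Samworth and Schuhmacher proposed to estimate a regression function and a log-concave error density by joint maximum likelihood, and proved consistency. We prove a finite-sample oracle inequality for this estimator, valid for every regression class and every realization of the errors. The estimator obeys the bound one would expect if the errors came from their own log-concave approximation and this density were known. The key is a Bernstein-type inequality for shifts, which the log-concave likelihood satisfies under arbitrary misspecification. In isotonic regression the estimator attains, up to logarithmic factors, the minimax rate for known error density, simultaneously for all log-concave densities. These rates range from $n^{-1/3}$ to $n^{-1/2}$. For regular densities and convex regression classes we give conditions under which it agrees to first order with least squares applied to efficient scores.

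## 1. Introduction

Suppose that we observe
$$Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,$$
where $\mu$ lies in a given closed set $\mathcal M\subset\mathbb R^n$ which is invariant under adding constants. Dümbgen, Samworth and Schuhmacher (2011), cited below as [DSS], introduced the estimator
$$(\hat f,\hat\mu)\in\arg\max_{(g,m)}\sum_{i=1}^n\log g(Y_i-m_i).$$
Here $m$ ranges over $\mathcal M$ and $g$ over the log-concave densities with mean zero. There is no tuning parameter. For linear and isotonic regression they proved consistency under any nondegenerate error distribution with mean zero, and their simulations showed large gains over least squares. Our aim is to explain these gains without giving up that generality.

To see what can be hoped for, let
$$H(f,g):=1-\int\sqrt{fg},\qquad H_f(t):=H\bigl(f,f(\cdot-t)\bigr).$$
If the errors have a known density $f$ and the model has $k$ effective parameters, the benchmark accuracy $t$ solves $H_f(t)\asymp k/n$. For Gaussian errors $H_f(t)\asymp t^2$, whereas for uniform or exponential errors $H_f(t)\asymp t$. So the error density determines the rate as well as the constant.

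Adaptation to an unknown $f$ has been studied mainly in location and linear models. For regular densities see Bickel (1982), Laha (2021) and Feng et al. (2024). Irregular symmetric densities are treated by Kao, Xu and Zhang (2024), Compton and Valiant (2025) and Wang and Gao (2026). For linear regression with $q$ covariates and symmetric log-concave errors, Compton and Schramm (2026) attain $H_f(t)\lesssim q\log^4(n)/n$ in polynomial time. In nonparametric regression, Jirak, Meister and Reiß (2014) adapt to one-sided errors. The $\rho$-estimators of Baraud, Birgé and Sart (2017) allow general classes, with bounds that involve the complexity and the approximation error of the model for the errors. All these guarantees concern specially constructed estimators.

For the estimator of [DSS] there are two obstacles. First, estimating a log-concave density costs $n^{-4/5}$ in terms of $H$ [Doss and Wellner (2016)]. This may exceed $k/n$, and the cost can be much higher under misspecification [Barber and Samworth (2021)]. Second, the log-concave densities do not form a convex set, so the theory of Patilea (2001) for misspecified likelihoods does not apply.

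In Section 2 we show that the inequality between variance and mean needed for rates of convergence holds nevertheless, for shifts, under every distribution. In Section 3 we apply it to the empirical distribution of the errors. Let $f_n$ be the log-concave approximation of that distribution, and let $t$ be the mean absolute deviation of the coordinates of $\hat\mu-\mu$. The main result states that
$$H_{f_n}(t)+H_{\hat f}(t)\le C\delta^2 .$$
Here $C$ is universal, and $\delta$ is a rank correlation between $\hat\mu-\mu$ and the errors. For exchangeable errors, $\delta^2$ has bounds of the form $k/n$ which do not involve their distribution. There is no term for estimating the density or for misspecification. We then treat constrained linear models, isotonic regression and first-order asymptotics in convex models. Proofs are in Section 4.

## 2. Log-concave approximations and shifts

Throughout, $n\ge2$ and log-concave densities are upper semicontinuous. The letters $c$ and $C$ denote positive constants, universal unless stated otherwise.

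### 2.1. Basic properties

Let $Q$ be a distribution on $\mathbb R^d$ with finite first moment which is not supported by a hyperplane. By Theorem 2.2 of [DSS], the functional $g\mapsto\int\log g\,dQ$ has a unique maximizer $f=f(\cdot|Q)$ among log-concave densities. Denote the maximum by $L(Q)$ and the distribution with density $f$ by $P$. Then
$$\int h\,dP\le\int h\,dQ\quad\text{for convex }h,\qquad L(Q)=\int f\log f. \tag{1}$$
The inequality is Remark 2.3 of [DSS]. The identity holds because $\lambda\mapsto\lambda\int\log f\,dQ-\log\int f^\lambda$ is maximal at $\lambda=1$.

Now let $d=1$, and write $\sigma(Q)$ for the mean absolute deviation of $Q$ about its mean. Then
$$\frac1{2e\,\sigma(Q)}\le e^{L(Q)}\le\frac1{\sigma(Q)},\qquad e^{L(Q)}\le\max f\le e^{L(Q)+1}. \tag{2}$$
These bounds follow, in order, from comparison with a Laplace density, Lemma 3.1 of [DSS], (1), and Bobkov and Madiman (2011).

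For a log-concave density $g$, the function $\sqrt{H_g}$ is subadditive, and $1-H_g$ is even and log-concave. Hence $H_g$ is nondecreasing on $[0,\infty)$, and for $\lambda\ge1$,
$$H_g(\lambda t)\le4\lambda^2H_g(t),\qquad-\log\bigl(1-H_g(\lambda t)\bigr)\ge\lambda H_g(t). \tag{3}$$
By (1) and Markov's inequality, some interval of length $t$ has $P$-measure at least $c\min(1,t/\sigma(Q))$. This number is a lower bound for the total variation distance between $f$ and $f(\cdot-t)$. Thus
$$H_f(t)\ge c\min\bigl(1,t/\sigma(Q)\bigr)^2. \tag{4}$$

### 2.2. A Bernstein-type inequality

For any log-concave density $g=e^{-\rho}$ on $\mathbb R^d$ define the excess risks
$$\mathcal E(y):=L(Q)+\int\rho(x-y)\,Q(dx),\qquad\mathcal E^*(y):=\frac{\mathcal E(y)+\mathcal E(-y)}2 .$$
The function $\mathcal E$ is convex, and by (1),
$$\mathcal E(y)\ge\int f\log\frac f{g(\cdot-y)}\ge2H\bigl(f,g(\cdot-y)\bigr). \tag{5}$$
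Moreover,
$$\mathcal E^*(y)\ge\max\Bigl\{2H(f,g),\ \tfrac12H_f(2y),\ -\log\bigl(1-H_g(2y)\bigr)\Bigr\}. \tag{6}$$
The first two bounds follow from (5), by convexity and by the triangle inequality for $\sqrt H$. For the third, compare $L(Q)$ with the log-likelihood of the density proportional to $\sqrt{g(\cdot-y)g(\cdot+y)}$.

**Remark 2.1 (Convolutions).** Let $d=1$, and let $R$ have mean zero and $\sigma(R)=t>0$. The conditional means of $R$ on the two half-lines lie outside $(-t/2,t/2)$. So $\int\mathcal E(-y)R(dy)\ge\mathcal E^*(t/2)$ by convexity. Taking $g=f(\cdot|Q\star R)$ gives
$$L(Q)-L(Q\star R)\ge\tfrac12H_f\bigl(\sigma(R)\bigr).$$
This quantifies Theorem 3.5 of [DSS] and is the population version of our main result.

To pass to samples we must control the score of $g$ under $Q$, although $g$ is only known to be close to $f$. The next theorem is a Bernstein condition in the spirit of Bartlett and Mendelson (2006). Put $\chi(z):=\min(z^2,|z|)$.

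**Theorem 2.2.** *Let $\rho$ be Lipschitz continuous, and let $s$ be a measurable choice of its subgradients. Then for all $y\in\mathbb R^d$,*
$$\int\chi\bigl(y^\top s(x)\bigr)\,Q(dx)\le21\,\mathcal E^*(y).$$

Note that $Q$ may be discrete and may have infinite variance.

## 3. Applications to regression problems

Functions act on vectors coordinatewise. For $v,w\in\mathbb R^n$ let $\bar v$ be the mean of the coordinates, and put
$$\|v\|_1:=\overline{|v|},\quad\|v\|_2^2:=\overline{v^2},\quad\operatorname{cov}(v,w):=\overline{vw}-\bar v\bar w,\quad\mathrm{TV}(v):=\sum_i|v_{i+1}-v_i|.$$
We call $v$ centered if $\bar v=0$.

Let $\hat Q_v$ be the empirical distribution of $\varepsilon-v$, and let $\hat f_v:=f(\cdot|\hat Q_v)$. For $v=0$ we write $Q_n$ and $f_n$, and we put $\sigma_n:=\sigma(Q_n)$.

The estimator exists if $Y\notin\mathcal M$ ([DSS], Theorem 3.2). Statements about it refer to this event and hold for every maximizer. Its residuals have mean zero, so
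$$\hat\mu-\mu=\hat v+\bar\varepsilon\quad\text{with }\hat v\text{ centered},$$
and $\hat f$ is a translate of $\hat f_{\hat v}$. It remains to study $\hat v$.

### 3.1. The oracle inequality

For centered $v$, let $\delta(v)=\delta(v,\varepsilon)$ be the smallest $\delta\ge0$ such that
$$\operatorname{cov}\bigl(a(\varepsilon),w\bigr)\le\|v\|_1\bigl(\delta\|a(\varepsilon)\|_2+\delta^2\|a(\varepsilon)\|_\infty\bigr) \tag{7}$$
for $w\in\{v^+,-v^-\}$ and all nondecreasing functions $a$. This number depends on $\varepsilon$ only through the ordering of its coordinates.

**Theorem 3.1 (Oracle inequality).** *Let $\varepsilon\in\mathbb R^n$ be any nonconstant vector. If $v$ is centered, $t=\|v\|_1$ and $\delta(v)\le1/25$, then $\hat f_v$ exists and*
$$L(\hat Q_v)-L(Q_n)+c\bigl\{H_{f_n}(t)+H_{\hat f_v}(t)+H(\hat f_v,f_n)\bigr\}\le C\delta(v)^2. \tag{8}$$
*Consequently, for every $\mathcal M$ and without any restriction on $\delta(\hat v)$,*
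$$H_{f_n}(\|\hat v\|_1)+H_{\hat f}(\|\hat v\|_1)+H(\hat f_{\hat v},f_n)\le C\delta(\hat v)^2. \tag{9}$$

The first term in (9) is the benchmark for known density $f_n$. The second shows that the fitted density gives a valid measure of accuracy, even if the model for the errors is wrong. The third compares the fitted density with the one obtained by observing the errors themselves.

### 3.2. Random errors

**Lemma 3.2.** *Suppose that the errors are exchangeable.*

(a) *Let $\mathcal V$ be a set of nonzero centered vectors, and let $U_j$ be a uniformly random subset of $\{1,\dots,n\}$ of size $j$. If*
$$\mathbb E\sup_{v\in\mathcal V,\,\pm}\Bigl(\frac1j\sum_{i\in U_j}\frac{v_i^\pm}{\|v\|_1}-\frac12\Bigr)^2\le\frac kj\qquad\text{for }1\le j\le n,$$
*then $\mathbb E\sup_{v\in\mathcal V}\delta(v)^2\le Ck\log(n)/n$.*

(b) *With probability at least $1-1/n$, all centered $v\neq0$ satisfy*
$$\delta(v)^2\le C\,\frac{\mathrm{TV}(v)\log^2n}{n\|v\|_1}.$$

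Part (a) applies to any class: take for $\mathcal V$ the centered versions of $m-\mu$, $m\in\mathcal M$, whose norm exceeds a given threshold. Its hypothesis is a localized uniform law of large numbers for the design. Combined with the second term in (9), such bounds yield confidence sets for the centered regression vector which are valid for all exchangeable errors. We have not tried to make the constants practical.

For log-concave errors, $f_n$ may be replaced with the true density at a cost far below $n^{-4/5}$.

**Theorem 3.3.** *Let the errors be independent with log-concave density $f$. With probability at least $1-C/n$,*
$$H_f(t)\le CH_{f_n}(t)+C\log^3(n)/n\qquad\text{for all }t.$$

**Remark 3.4 (Misspecification).** Let the errors be independent with any fixed nondegenerate distribution $Q$ with finite mean, and put $f=f(\cdot|Q)$. Let $I(f)=8\sup_yH_f(y)/y^2\in(0,\infty]$ be its Fisher information. By Theorem 2.15 of [DSS], $H_{f_n}(y)\to H_f(y)$ almost surely. So if $\delta(\hat v)\to_p0$, then (9) and (3) give
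$$\|\hat v\|_1\le\bigl(C\,I(f)^{-1/2}+o_p(1)\bigr)\,\delta(\hat v).$$
Here $1/I(f)$ is always finite. By (1) and the Cramér–Rao inequality it is at most the variance of $Q$.

### 3.3. Linear and isotonic regression

**Theorem 3.5 (Linear regression).** *Let $X_1,\dots,X_n\in\mathbb R^q$ be i.i.d. and independent of the errors, with mean zero, identity covariance and sub-Gaussian norm at most $K$. Let $\mathcal M$ consist of the vectors $(b+X_i^\top\vartheta)_i$ with $b\in\mathbb R$ and $\vartheta\in\Theta\subset\mathbb R^q$. Let $\theta$ be the true parameter, and let $\omega$ be the Gaussian width of*
$$T:=\{(\vartheta-\theta)/|\vartheta-\theta|:\vartheta\in\Theta,\ \vartheta\ne\theta\}.$$
*Then, for arbitrary errors, with probability at least $1-C/n$,*
$$H_{f_n}(|\hat\theta-\theta|)+H_{\hat f}(|\hat\theta-\theta|)\le C_K\,\frac{\omega^2+\log n}n .$$

One always has $\omega^2\le q$, and $\omega^2\le Ck\log(eq/k)$ if $\Theta$ consists of the $k$-sparse vectors.

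Next let $\mathcal M$ be the cone of all nondecreasing vectors, and put $V:=\mu_n-\mu_1$. The estimator uses no bound on $V$. Let $r$ be the interquartile range of $\hat\mu-\mu$, that is, the difference between its $\lceil n/4\rceil$-th largest and $\lceil n/4\rceil$-th smallest coordinates.

**Theorem 3.6 (Isotonic regression).** *For exchangeable errors, the following hold with probability at least $1-C/n$.*

(a) *We have $rH_{\hat f}(r)\le C(V+r\log^2n)/n$. In particular,*
$$r\le C(\sigma_n^2V/n)^{1/3}+C\sigma_nn^{-1/2}\log n .$$

(b) *With $t=\|\hat v\|_1$,*
$$tH_{f_n}(t)\le C\,(V+\max_i\varepsilon_i-\min_i\varepsilon_i)\log^2(n)/n .$$

(c) *If the errors are independent with log-concave density $f$ and variance $\sigma^2$, then*
$$tH_f(t)\le C\,(V+\sigma\log n)\log^2(n)/n .$$

Part (a) gives the cube-root rate for $r$, without a logarithm, under a first moment alone.

**Remark 3.7 (Optimality).** Suppose that $f$ is known, and that $t=V/k$ with $k\in\{1,\dots,n\}$ satisfies $tH_f(t)\le V/(16n)$. Split the indices into $k$ consecutive blocks of size at most $2n/k$. Let $\mu$ equal either $(j-1)t$ or $jt$ on block $j$. Changing one block changes the law of $Y$ by at most $1/8$ in $H$, hence by at most $1/2$ in total variation. By Assouad's lemma, every estimator has $\|\cdot\|_1$-risk at least $t/4$ at one of these vectors.

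Thus, for fixed $V>0$, part (c) gives the minimax rate for known $f$ up to logarithmic factors, for every log-concave $f$ with mean zero. The term $\bar\varepsilon=O_p(n^{-1/2})$ does not affect this, since $H_f(t)\le t\max f$. The rates are:

- $n^{-1/3}$ if $f$ has finite Fisher information;
- $n^{-1/(1+\alpha)}$ for centered gamma errors with shape $\alpha\in(1,2)$;
- $n^{-1/2}$ for uniform or centered exponential errors.

Least squares has rate $n^{-1/3}$ in all these cases. We do not know whether the logarithms in (b) and (c) can be removed.

### 3.4. First-order asymptotics in convex models

Now let $\mathcal M$ be convex. Both $\mathcal M$ and $\mu$ may depend on $n$. We assume:

**(B.1)** The errors are independent with a fixed, absolutely continuous log-concave density $f$ with mean zero, whose score $s_o=-f'/f$ has finite moments of all orders.

Put $I:=\int s_o^2f$ and $\xi:=s_o(\varepsilon)/I$. Let $\tilde\mu$ be the Euclidean projection of $\mu+\xi$ onto $\mathcal M$, and let $\tilde v$ be the centered version of $\tilde\mu-\mu$. So $\tilde\mu$ is a least squares estimator for errors with variance $1/I$.

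Suppose that $\gamma>0$ and $n^{-1/2}\le\delta_n\le n^{-\gamma}$. Suppose also that, with probability tending to one, $Y\notin\mathcal M$ and the following two conditions hold.

**(B.2)** For $v\in\{\hat v,\tilde v\}$, all $y\ge0$ and all intervals $A$,
$$\bigl|\operatorname{cov}\bigl(1_A(\varepsilon),(\pm v-y)^+\bigr)\bigr|\le\max(\|v\|_1,\delta_n)\,\delta_n\bigl(\sqrt{Q_n(A)}+\delta_n\bigr).$$

**(B.3)** $\displaystyle\frac1n\sum_{i:\,|\tilde v_i|>n^{-\gamma}}(1+\hat v_i^2+\tilde v_i^2)\le n^{-\gamma}\delta_n^2$.

Condition (B.2) is a quantitative counterpart of (A.3) in [DSS] and is verified uniformly over the class. Condition (B.3) limits leverage. It holds whenever $\|\tilde v\|_\infty\le n^{-\gamma}$.

**Theorem 3.8.** *Under* (B.1)–(B.3), $\ \|\hat v-\tilde v\|_1=O_p(\delta_nn^{-\gamma/200})$.

Because of the polynomial gain, $\delta_n$ need only match the rate of least squares up to logarithms.

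**Theorem 3.9 (Isotonic regression, exact constant).** *Let $\mathcal M$ be the isotonic cone and $\mu_i=\mu(i/n)$ for a fixed nondecreasing Lipschitz function on $[0,1]$. Under* (B.1),
$$\|\hat\mu-\tilde\mu\|_1=o_p(n^{-1/3}).$$

Suppose in addition that $\mu$ is twice continuously differentiable with $\mu'>0$. The limit theorem of Durot (2002) for the $L^1$-error of isotonic least squares applies to $\tilde\mu$ and yields
$$n^{1/3}\|\hat\mu-\mu\|_1\to_p\mathbb E|\mathbb C|\int_0^1\bigl(4\mu'(x)/I\bigr)^{1/3}dx .$$
Here $\mathbb C$ is the maximizer of $W(u)-u^2$ for a two-sided Brownian motion $W$. For least squares applied to $Y$, the error variance takes the place of $1/I$, and this is strictly larger unless $f$ is Gaussian.

## 4. Proofs

**Proof of Theorem 2.2.** By (1) and the theorem of Strassen (1965), there are random vectors $U\sim P$ and $X\sim Q$ with $\mathbb E(X|U)=U$. Put $\ell_y:=\log f(U)+\rho(U-y)$. Then $0\le\mathbb E\ell_y\le\mathcal E(y)$ by (5), and $\mathbb Ee^{-\ell_y}\le1$. Since $\chi(z)\le e(z-1+e^{-z})$, it follows that $\mathbb E\chi(\ell_y)\le e\,\mathcal E(y)$.

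Convexity gives $|y^\top s(U)|\le\max(\ell_y,\ell_{-y})-\ell_0$. As $\sqrt\chi$ is subadditive,
$$\mathbb E\chi\bigl(y^\top s(U)\bigr)\le2e\bigl(\mathcal E(y)+\mathcal E(-y)+\mathcal E(0)\bigr)\le6e\,\mathcal E^*(y).$$

The function $B(x):=\rho(x)-\rho(U)-s(U)^\top(x-U)$ is nonnegative and convex, with subgradient $s(X)-s(U)$ at $X$. Therefore
$$|y^\top s(X)-y^\top s(U)|\le B(X+y)+B(X-y).$$
Because $\mathbb E(X|U)=U$, the right-hand side has expectation $2\mathcal E^*(y)-2\mathbb E\ell_0\le2\mathcal E^*(y)$. Finally, $\chi$ is 2-Lipschitz and $6e+4<21$. ∎

From now on $d=1$, and $s$ denotes the right derivative of $\rho$. Fitted log-densities equal $-\infty$ outside the range of the residuals. We replace them with the Lipschitz majorants from Lemma 4.3 of [DSS], and need to know the cost of doing so.

**Lemma 4.1.** *For a log-concave density $f_*$ and $S>0$, define a log-concave density $g$ and a constant $Z\ge1$ by*
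$$Zg(x):=\sup_zf_*(z)e^{-S|x-z|}.$$
*Then $Zg=f_*$ on an interval with endpoints $-\infty\le x_-\le x_+\le\infty$, outside of which $g$ decays exponentially at rate $S$. With $\pi:=(g(x_-)+g(x_+))/S$,*
$$\log Z\le Z-1\le Z\pi\le\frac{2\max f_*}S,\qquad\pi\le13H_g(1/S),\qquad H(g,f_*)\le\tfrac12\log Z .$$

**Proof.** The interval consists of the points at which $\log f_*$ has a supergradient in $[-S,S]$. The mass of $g$ outside it is $\pi$, so $Z\le1+Z\pi$. This gives the first chain of inequalities.

For $x\ge x_+$ we have $g(x+1/S)=g(x)/e$, and symmetrically on the left. These two regions contribute $\frac12(1-e^{-1/2})^2\pi\ge\pi/13$ to $H_g(1/S)$. Finally, $g\ge f_*/Z$ gives $H(g,f_*)\le1-Z^{-1/2}\le\frac12\log Z$. ∎

**Proof of Theorem 3.1.** We may assume $v\ne0$. Write $\delta=\delta(v)$ and $\tau:=t/5$.

*Step 1: a bound for any convex loss.* Let $\rho:\mathbb R\to\mathbb R$ be convex, and put $D(x):=s(x+\tau)-s(x-\tau)\ge0$. By monotonicity of $s$, for all real $x$ and $z$,
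$$\rho(x-z)\ge\rho(x)-\tau D(x)-s(x-\tau)z^++s(x+\tau)z^-,$$
$$\rho_\tau(x):=\tfrac12\bigl(\rho(x-\tau)+\rho(x+\tau)\bigr)\le\rho(x)+\tfrac\tau2D(x).$$
Average the first inequality over the pairs $(\varepsilon_i,v_i)$ and use $\overline{v^+}=\overline{v^-}=5\tau/2$. Together with the second inequality, this gives
$$\overline{\rho(\varepsilon-v)}\ge\overline{\rho_\tau(\varepsilon)}+\tau\overline{D(\varepsilon)}-N, \tag{10}$$
where
$$N:=\operatorname{cov}\bigl(s(\varepsilon-\tau),v^+\bigr)+\operatorname{cov}\bigl(s(\varepsilon+\tau),-v^-\bigr).$$

*Step 2: the residuals are not too concentrated.* Take $\rho(x)=|x-\bar\varepsilon|$. Then $\rho_\tau\ge\tau$, and $N\le2t(\delta+\delta^2)\le\tau/2$ by (7). Hence $\sigma(\hat Q_v)\ge\tau/2$. So $\hat f_v$ exists, and $\max\hat f_v\le2e/\tau$ by (2).

*Step 3: truncation of the score.* Apply Lemma 4.1 to $\hat f_v$ with $S:=25/\tau$. Write $g=e^{-\rho}$, and define $\mathcal E^*$ with $Q=Q_n$. By Step 2, $Z\le1+4e/25<3/2$. By (6) and (3),
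$$\mathcal E^*(\tau)\ge50H_g(1/S)\ge50\pi/13 .$$
Hence $\log Z\le\mathcal E^*(\tau)/2$.

Put $W:=\mathcal E^*(\tau)+\tau\overline{D(\varepsilon)}$. Since $\overline{\rho(\varepsilon-v)}\le-L(\hat Q_v)+\log Z$, inequality (10) yields
$$L(\hat Q_v)-L(Q_n)+W/2\le N .$$

*Step 4: absorbing $N$.* We have $|\tau s|\le25$ and $|s(x\pm\tau)-s(x)|\le D(x)$. So Theorem 2.2 gives
$$\|\tau s(\varepsilon\pm\tau)\|_2^2\le25\bigl(21\,\mathcal E^*(\tau)+2\tau\overline{D(\varepsilon)}\bigr)\le525\,W .$$
By (7), $N\le10\bigl(\delta\sqrt{525W}+25\delta^2\bigr)\le W/4+C\delta^2$. Thus
$$L(\hat Q_v)-L(Q_n)+W/4\le C\delta^2 .$$

By (6) and (3), $H_{f_n}(t)\le CW$ and $H(f_n,g)\le W/2$. By Lemma 4.1, $H(g,\hat f_v)\le W/4$. The triangle inequality for $\sqrt H$ now gives (8).

If $\delta(\hat v)\le1/25$, then (9) follows because $L(\hat Q_{\hat v})\ge L(Q_n)$. Otherwise it follows from $H\le1$. ∎

The next lemma passes from intervals to general scores.

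**Lemma 4.2.** *Suppose that $|\operatorname{cov}(1_A(\varepsilon),w)|\le\alpha\sqrt{Q_n(A)}+\beta$ for all intervals $A$. Then for monotone $a$,*
$$\begin{aligned}|\operatorname{cov}(a(\varepsilon),w)|&\le2\int_0^{\|a(\varepsilon)\|_\infty}\bigl(\alpha\sqrt{Q_n(|a|>z)}+\beta\bigr)dz\\&\le C\alpha\sqrt{\log n}\,\|a(\varepsilon)\|_2+2\beta\|a(\varepsilon)\|_\infty .\end{aligned} \tag{11}$$
*If the supremum norm and the total variation of a function $b$ are at most $M$, then*
$$|\operatorname{cov}(b(\varepsilon),w)|\le C\alpha\sqrt{M\|b(\varepsilon)\|_1}+C\beta M. \tag{12}$$

**Proof.** Write $a=\int_0^\infty(1\{a>z\}-1\{a<-z\})\,dz$ to get the first bound. Let $a_1^*\ge\dots\ge a_n^*$ be the ordered values of $|a(\varepsilon)|$. Summation by parts gives
$$\int_0^\infty\sqrt{Q_n(|a|>z)}\,dz\le\sum_j\frac{a_j^*}{\sqrt{jn}},$$
and Cauchy–Schwarz completes (11).

On the ordered sample, the sets $\{b>z\}$ and $\{b<-z\}$ consist of $N(z)$ intervals in total, where $\int_0^\infty N(z)\,dz\le CM$. They contribute at most $\alpha\sqrt{N(z)Q_n(|b|>z)}+\beta N(z)$. Integration and Cauchy–Schwarz give (12). ∎

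**Proof of Lemma 3.2.** Break ties at random, so that the ranks of the errors form a uniform random permutation.

(a) List the observations by decreasing error. Let $M_j$ be the supremum of the absolute deviations in the hypothesis, with $U_j$ consisting of the first $j$ observations. This is a reverse submartingale, so $\mathbb E\max_{j\ge m}M_j^2\le4k/m$.

Let $a_1\ge\dots\ge a_n\ge0$, and let $m$ run through the powers of two in $[1,n]$. Summation by parts and $\sum_mma_m^2\le2\sum_ja_j^2$ give
$$\frac{|\operatorname{cov}(a,v^\pm)|}{\|v\|_1}\le\frac2n\sum_mma_m\max_{j\ge m}M_j\le\frac{C\|a\|_2}{\sqrt n}\Bigl(\sum_mm\max_{j\ge m}M_j^2\Bigr)^{1/2}.$$
The last sum has expectation at most $Ck\log n$. This handles the positive part of a monotone score. For the negative part, reverse the order.

(b) Put $\ell:=\log(n)/n$. Apply Bernstein's inequality for hypergeometric variables and a union bound. With probability at least $1-1/n$, for all intervals $A$ and all intervals $J$ of indices,
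$$|\operatorname{cov}(1_A(\varepsilon),1_J)|\le C\sqrt{Q_n(A)\,\ell\,|J|/n}+C\ell .$$
For centered $v$ and $z\geq0$, the set $\{i:\pm v_i>z\}$ consists of $N(z)$ intervals, where $\int_0^\infty N(z)\,dz\le\mathrm{TV}(v)$. Integrating as in the proof of (12), we obtain for all $y\ge0$
$$\bigl|\operatorname{cov}\bigl(1_A(\varepsilon),(\pm v-y)^+\bigr)\bigr|\le C\sqrt{Q_n(A)\,\ell\,\mathrm{TV}(v)\|v\|_1}+C\ell\,\mathrm{TV}(v). \tag{13}$$
Now apply (11). ∎

**Proof of Theorem 3.3.** Let $Q$ and $P_n$ have densities $f$ and $f_n$, and again put $\ell=\log(n)/n$. We first show that, with probability at least $1-C/n$, all intervals $A$ satisfy
$$\bigl(\sqrt{Q_n(A)}-\sqrt{Q(A)}\bigr)^2\le C\ell,\qquad\bigl(\sqrt{P_n(A)}-\sqrt{Q(A)}\bigr)^2\le C\ell\log n. \tag{14}$$
The first bound is the Vapnik–Chervonenkis inequality for relative deviations.

The composition of $f$ with its quantile function is concave, so $\Pr(f(\varepsilon_i)\le z\max f)\le z$ for $z<1$. Also, $\max f_n\le en/|\varepsilon_1-\varepsilon_2|$ by (2), and $\Pr(|\varepsilon_1-\varepsilon_2|\max f\le1/n)\le2/n$. Hence we may assume that $f_n(\varepsilon_i)\le en^4f(\varepsilon_i)$ for all $i$.

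The function $\log f_n$ is piecewise linear on the range of the errors, with knots at sample points. Let $B=[x_1,x_2]$ join two consecutive knots, counting the ends of the range as knots. Let $F_n$ and $G_n$ be the distribution functions of $P_n$ and $Q_n$. By Theorem 2.7 and Remark 2.8 of [DSS],

- $\int_{x_1}^x(F_n-G_n)\le0$ for $x\in B$, with equality at $x_2$;
- $G_n(x_j-)\le F_n(x_j)\le G_n(x_j)$ for $j=1,2$.

Let $Q_B$ agree with $Q_n$ on the interior of $B$ and have masses $G_n(x_1)-F_n(x_1)$ and $F_n(x_2)-G_n(x_2-)$ at the endpoints. The two properties show that $Q_B$ dominates $P_n|_B$ in the convex order. Its total variation distance from $Q_n|_B$ is at most $2/n$.

On $B$, the function $\varphi:=\max(\log(f_n/f),-1)$ is convex and at most $C\log n$. Therefore
$$\Delta:=\int_B\varphi\,(f_n-f)\le\int_B\varphi\,d(Q_B-Q).$$
Pointwise comparison of the integrands shows that
$$\Delta\ge c\int_B(\sqrt{f_n}-\sqrt f)^2\qquad\text{and}\qquad\Delta\ge c\int_B\varphi^2f .$$
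Each level set of $\varphi$ consists of at most two intervals. So the first bound in (14) gives
$$\Delta\le C\int_0^{C\log n}\Bigl(\sqrt{\ell\,Q(B\cap\{|\varphi|>z\})}+\ell\Bigr)dz\le C\sqrt{\Delta\,\ell\log n}+C\ell\log n .$$
In the last step we used Cauchy–Schwarz with weights $z$ and $1/z$ on the range $z\ge1/n$. Thus $\int_B(\sqrt{f_n}-\sqrt f)^2\le C\ell\log n$.

Any interval $A$ splits into at most five pieces. Each piece lies within a single $B$, or runs from one knot to another, or lies outside the range of the errors. On pieces of the last two kinds, $P_n$ and $Q_n$ differ by at most $2/n$. Since $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is subadditive, (14) follows.

It remains to quantize the likelihood ratio, as in Pensia, Jog and Loh (2023) and Compton and Valiant (2025). Put $f^t:=f(\cdot-t)$. By log-concavity,
$$\zeta:=\frac{\sqrt{f^t}-\sqrt f}{\sqrt{f^t}+\sqrt f}$$
is monotone where it is defined. Consider the disjoint intervals $A=\{2^{-j-1}<\pm\zeta\le2^{-j}\}$ with $0\le j\le\log_2n$. On each of them,
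$$\int_A(\sqrt{f^t}-\sqrt f)^2\le16\bigl(\sqrt{Q(A-t)}-\sqrt{Q(A)}\bigr)^2 .$$
The rest of the line contributes at most $4/n^2$. By (14), replacing $Q$ with $P_n$ in these $O(\log n)$ terms costs a constant factor and an additive term $C\ell\log^2n$. The resulting sum is at most $CH_{f_n}(t)$. ∎

**Proof of Theorem 3.5.** Condition on the errors and relabel the observations so that the errors are nondecreasing. Let $\mathcal A$ be the set of nondecreasing vectors in the Euclidean unit ball. Its squared Gaussian width is at most $1+\log n$ [Amelunxen et al. (2014)]. The processes
$$Z^\pm(a,u):=\sum_ia_i\bigl\{(X_i^\top u)^\pm-\mathbb E(X_i^\top u)^\pm\bigr\},\qquad(a,u)\in\mathcal A\times T,$$
vanish at $a=0$. Their increments have sub-Gaussian norm at most $CK(|a-a'|+|u-u'|)$. By the generic chaining tail bound and the majorizing measure theorem [Vershynin (2018), Theorems 8.5.5 and 8.6.1], with probability at least $1-C/n$,
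$$\sup|Z^\pm|\le\sqrt n\,\delta_0,\qquad\text{where }\delta_0^2:=CK^2(\omega^2+\log n)/n .$$

Fix $u\in T$, and let $v$ be the centered version of $(X_i^\top u)_i$. Taking $a$ constant shows that centering moves each coordinate by at most $2\delta_0$, and that
$$\|v\|_1\ge\mathbb E|X_1^\top u|-4\delta_0\ge c_K-4\delta_0 .$$
Taking $a$ centered then gives $|\operatorname{cov}(a,v^\pm)|\le3\delta_0\|a\|_2$ for all nondecreasing $a$.

If $\delta_0\le c_K/8$, it follows that $\delta(\hat v)\le C_K\delta_0$ and $|\hat\theta-\theta|\le C_K\|\hat v\|_1$. The claim then follows from (9) and (3). Otherwise it follows from $H\le1$. ∎

For part (a) of Theorem 3.6 we need a bound without a multiplicative logarithm.

**Lemma 4.3.** *For exchangeable errors, with probability at least $1-1/n$,*
$$|\operatorname{cov}(a(\varepsilon),w)|\le C\|a(\varepsilon)\|_2\sqrt{(\mathrm{TV}(w)+\log^2n)/n}$$
*for all nondecreasing $a$ and all $w\in[0,1]^n$.*

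**Proof.** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. We may realize the position of the $j$-th smallest error as the rank of $U_j$. With $\mathcal A$ as above, put
$$Z_k:=\sup_{a\in\mathcal A,\ b}\Bigl|\sum_ja_j\bigl(b(U_j)-\mathbb Eb(U_j)\bigr)\Bigr|,$$
where $b:[0,1]\to[0,1]$ has variation at most $k$. Since we may center $a$, it suffices to show that $Z_k\le C\sqrt{k+\log^2n}$ for $k=1,\dots,n$.

Monotone functions with values in $[0,1]$ have entropy at most $C/z$ at radius $z$, in $L^2$ of any probability measure [van der Vaart and Wellner (1996), Theorem 2.7.5]. Every $a\in\mathcal A$ satisfies $a_j^2\le1/\min(j,n+1-j)$. Split the indices into $O(\log n)$ dyadic blocks, starting from both ends, and cover each block at radius $cz/\sqrt{\log n}$. This shows that $\mathcal A$ has Euclidean entropy at most $C\log^{3/2}(n)/z$. For fixed $a$, the vectors $(a_jb(U_j))_j$ have entropy at most $Ck/z$.

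Symmetrization and Dudley's bound give $\mathbb EZ_k\le C\sqrt{k+\log^{3/2}n}$. Changing $U_j$ changes $Z_k$ by at most $\min(j,n+1-j)^{-1/2}$. By the bounded differences inequality, $Z_k\le\mathbb EZ_k+C\log n$ with probability at least $1-n^{-2}$. ∎

**Proof of Theorem 3.6.** (a) Assume $r>0$. Let $b_1<b_2$ be the two quartiles of $\hat\mu-\mu$, and let $u$ be this vector clipped to $[b_1,b_2]$. The vector
$$\mu':=\hat\mu-u=\operatorname{median}(\hat\mu-b_2,\ \mu,\ \hat\mu-b_1)$$
is nondecreasing. Since Theorem 3.1 is deterministic, we may apply it with $\mu'$ as the true regression vector and $\varepsilon':=Y-\mu'$ as the errors. The centered estimation error is then $v:=u-\bar u$, and $\|v\|_1\ge r/4$.

Clipping $\hat\mu$ to $[\mu_1+b_1,\mu_n+b_2]$ does not change $u$, so $\mathrm{TV}(u)\le2V+r$. Let $w\in\{v^+,-v^-\}$. Lemma 4.3 gives
$$\operatorname{cov}(a(\varepsilon),w)\le r\delta_0\|a(\varepsilon)\|_2,\qquad\text{where }\delta_0^2:=C(V/r+\log^2n)/n .$$

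We must transfer this bound to $\varepsilon'$. The range of $w$ is at least $\|v\|_1/2\ge r/8$, and each of its two extreme values is taken by at least a quarter of the coordinates. So both extreme values are at distance at least $r/32$ from $\bar w$. Moreover, $\varepsilon_i'<\varepsilon_i$ only where $w$ is maximal, and $\varepsilon_i'>\varepsilon_i$ only where $w$ is minimal.

Let $a$ be nondecreasing. Clip it at $\pm M$, where $M:=\|a(\varepsilon')\|_\infty$, and put $D:=\|a(\varepsilon)-a(\varepsilon')\|_1$. Then
$$\begin{aligned}\operatorname{cov}(a(\varepsilon'),w)&\le\operatorname{cov}(a(\varepsilon),w)-rD/32\\&\le r\bigl(\delta_0\|a(\varepsilon')\|_2+\delta_0\sqrt{2MD}-D/32\bigr)\\&\le r\bigl(\delta_0\|a(\varepsilon')\|_2+16\delta_0^2M\bigr).\end{aligned}$$
Thus $\delta(v,\varepsilon')\le8\delta_0$. By (9) and (3), $H_{\hat f}(r)\le C\delta_0^2$, which is the first claim.

By (2) and $L(\hat Q_{\hat v})\ge L(Q_n)$,
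$$\sigma(\hat Q_{\hat v})\le2e\sigma_n,\qquad1/\max\hat f\le2e\sigma_n,\qquad\|\hat v\|_1\le7\sigma_n. \tag{15}$$
Since $r\le4\|\hat v\|_1$, inequality (4) gives $H_{\hat f}(r)\ge cr^2/\sigma_n^2$. The second claim follows.

(b) Let $[m_-,m_+]$ be the set of modes of $\hat f$. Its length is at most $2e\sigma_n$ by (15). All coordinates of $\hat\mu$ lie in $[\min Y-m_+,\max Y-m_-]$, since otherwise clipping would strictly increase the likelihood. Hence
$$\mathrm{TV}(\hat v)\le2V+C(\max_i\varepsilon_i-\min_i\varepsilon_i). \tag{16}$$
Combine this with Lemma 3.2(b) and (9).

(c) Log-concave densities have exponential tails. So with probability at least $1-C/n$, the range of the errors is at most $C\sigma\log n$ and $\sigma_n\le C\sigma$. The claim follows from (b), Theorem 3.3 and $t\le7\sigma_n$. ∎

**Proof of Theorem 3.8.** Constants may now depend on $f$ and $\gamma$, and all statements hold with probability tending to one. Let $Q$ be the error distribution, and put
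$$\delta:=\delta_n\log^2n,\qquad S:=n^{\gamma/40}.$$
Then $\delta\le S^{-39}$ for large $n$, and $\|s_o(\varepsilon)\|_\infty\le S$ by (B.1).

*Step 1: rates.* If $\|\hat v\|_1\ge\delta_n$, then $\delta(\hat v)\le C\delta_n\sqrt{\log n}$ by (B.2) and (11). So (9), (4) and (15) give $\|\hat v\|_1\le\delta$ in any case.

The projection satisfies
$$\overline{(\xi-\tilde v)(v-\tilde v)}\le0\qquad\text{for all centered }v\in\mathcal M-\mu. \tag{17}$$
Taking $v=0$ gives $\|\tilde v\|_2^2\le\operatorname{cov}(\xi,\tilde v)$, whence $\|\tilde v\|_2\le\delta$ by (B.2) and (11). Therefore Lemma 4.2 applies to all the vectors $(\pm v-y)^+$ in (B.2), with $\alpha=\delta^2$ and $\beta=\delta^3$.

*Step 2: truncation is negligible.* Apply Lemma 4.1 to $\hat f_{\hat v}$ with the present $S$. Write $g=e^{-\rho}$, and let $G$ be the corresponding distribution. By maximality of $\hat\mu$,
$$\overline{\rho(\varepsilon-\hat v)}-\log Z\le-L(\hat Q_{\hat v})\le-L(\hat Q_v)\le\overline{\rho(\varepsilon-v)}\qquad\text{for }v\in\{0,\tilde v\}. \tag{18}$$
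Put $\kappa^2:=H(g,f_n)+\delta^2$. By (14), the square roots of $G(A)$, $Q(A)$ and $Q_n(A)$ differ by at most $C\kappa$ for all intervals $A$.

Fix $p\ge4$ with $S^{-p/2}\le1/n$, and let $T(x):=Q((x,\infty))$. Hölder's inequality gives $f(x)=\int_x^\infty s_of\le CT(x)^{1-1/p}$. So $T^{1/p}$ is Lipschitz, and
$$T(x-y)\le2^pT(x)+Cy^p\qquad\text{for }y\ge0 .$$
If $s(x)\ge z>0$, then $G((x+l/z,\infty))\le e^{-l}G((x,\infty))$. Choose $l$ with $2^{p+2}e^{-l}=1/2$, and apply the last display between $x$ and $x+l/z$. This gives
$$T(x)\le T(x)/2+C(\kappa^2+z^{-p}).$$
Thus $T(x)\le C(\kappa^2+z^{-p})$ whenever $s(x)\ge z$. The left tail is symmetric, so
$$Q_n(|s|>z)\le C(\kappa^2+z^{-p}). \tag{19}$$

Suppose that $x_+$ is finite, and let $y:=S^{-1/2}$. Since $s(x_+)=S$, the same bounds give $G((x_+-y,\infty))\le C\kappa^2$. By (2), $\max g\le\max\hat f\le e/(\sigma_n-\delta)\le C$. If $g(x_+-y)<g(x_+)/2$, log-concavity would force $\int g\le Cy\max g<1$. Hence $g\ge g(x_+)/2$ on $[x_+-y,x_+]$, and so $g(x_+)\le C\kappa^2/y$. The same holds at $x_-$. By Lemma 4.1, $\log Z\le C\kappa^2S^{-1/2}$.

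By (11) and (19), $|\operatorname{cov}(s(\varepsilon),\hat v)|\le C\delta^2(1+S\kappa)$. Now (5), convexity of $\rho$ and (18) give
$$2H(g,f_n)\le L(Q_n)+\overline{\rho(\varepsilon)}\le\log Z+\operatorname{cov}(s(\varepsilon),\hat v)\le C\kappa^2S^{-1/2}+C\delta^2(1+S\kappa).$$
As $S\delta\to0$, it follows that
$$\kappa\le C\delta,\qquad\log Z\le C\delta^2S^{-1/2},\qquad|\operatorname{cov}(s(\varepsilon),\hat v)|\le C\delta^2. \tag{20}$$

*Step 3: the fitted score.* We have $H(f_n,f)=O_p(n^{-4/5})$ [Doss and Wellner (2016)], and $\gamma\le1/2$. Hence $\int|f-g|\le S^{-30}$.

The derivative of an absolutely continuous log-concave density has variation at most twice its Fisher information. Indeed, $s_o^+f=\int_0^\infty f\,1\{s_o>z\}\,dz$, the integrand has variation $2\int_{\{s_o>z\}}s_of$, and the negative part is analogous. So $f'$ and $g'$ have variations at most $2I$ and $2S^2$. Comparing derivatives with difference quotients of step $y$ gives
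$$\int|f'-g'|\le\frac2y\int|f-g|+CS^2y .$$
Take $y=S^{-16}$. Since $(s-s_o)f=s(f-g)+f'-g'$, we obtain
$$\int|s-s_o|f\le CS^{-14},\qquad\int ss_of=I+O(S^{-13}).$$

Let $b$ be the difference between $s$ and the function $s_o$ clipped at $\pm S$. Its variation is at most $4S$, so $\|b(\varepsilon)\|_1\le CS^{-14}$ by (14). By (12),
$$|\operatorname{cov}(s(\varepsilon),v)-I\operatorname{cov}(\xi,v)|\le C\delta^2/S\qquad\text{for }v\in\{\hat v,\tilde v\}. \tag{21}$$

*Step 4: the quadratic term.* Put $b_y(x):=s(x)-s(x-y)$. For centered $v$,
$$\overline{\rho(\varepsilon-v)}-\overline{\rho(\varepsilon)}=-\operatorname{cov}(s(\varepsilon),v)+R(v),\qquad R(v):=\frac1n\sum_i\int_0^{v_i}b_y(\varepsilon_i)\,dy .$$
Let $0\le y\le2S^{-8}$. Since $f'$ has bounded variation,
$$\int b_y\,dQ=y\int ss_of+O(Sy^2).$$
By (14),
$$\Bigl|\int b_y\,d(Q_n-Q)\Bigr|\le\int\bigl|(Q_n-Q)([x,x+y))\bigr|\,ds(x)\le CS\delta(\sqrt y+\delta).$$
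Hence $\overline{b_y(\varepsilon)}=Iy+O((y+\delta)/S)$. As $b_y\ge0$, inequality (12) bounds the covariance of $b_y(\varepsilon)$ with each vector in (B.2) by $C\delta^2S^{-7/2}$. Negative $y$ are treated symmetrically.

Let $y_j:=\delta((1+1/S)^j-1)$, and let $J$ be the first index with $\eta:=y_J\ge S^{-8}$. Then $J\le CS\log n$ and $y_{j+1}-y_j=(y_j+\delta)/S$. Put
$$w_j(z):=(z-y_j)^+-(z-y_{j+1})^+\quad(j<J),\qquad w_J(z):=(z-\eta)^+ .$$
Since $b_y$ increases with $y$, for $z\ge0$ we have
$$\sum_{j\le J}b_{y_j}w_j(z)\le\int_0^zb_y\,dy\le\sum_{j<J}b_{y_{j+1}}w_j(z)+2Sw_J(z).$$
Average over the sample, and split each term into a product of means and a covariance. The covariances add up to at most $CJ\delta^2S^{-7/2}\le C\delta^2/S$.

With the Huber function $h(z):=\int_0^{|z|}\min(y,\eta)\,dy$, we conclude that for $v\in\{\hat v,\tilde v\}$,
$$-\frac CS\bigl(\overline{h(v)}+\delta^2\bigr)\le R(v)-I\,\overline{h(v)}\le\frac CS\bigl(\overline{h(v)}+\delta^2\bigr)+2S\,\overline{(|v|-\eta)^+}. \tag{22}$$

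*Step 5: comparison.* By (18) with $v=0$, (20) and (22), we have $\overline{h(\hat v)}\le C\delta^2$. By Step 1, $\overline{h(\tilde v)}\le\delta^2$. Put $\Psi(v):=\operatorname{cov}(\xi,v)-\overline{h(v)}$. Then (18) with $v=\tilde v$, together with (20)–(22) and (B.3), gives
$$\Psi(\hat v)\ge\Psi(\tilde v)-C\delta^2S^{-1/2}.$$

Let $u:=\hat v-\tilde v$ and $B:=h(\hat v)-h(\tilde v)-h'(\tilde v)u\ge0$. By (17) and (B.3),
$$\Psi(\hat v)-\Psi(\tilde v)\le\overline{(\tilde v-h'(\tilde v))u}-\bar B\le Cn^{-\gamma}\delta^2-\bar B .$$
So $\bar B\le C\lambda^2$, where $\lambda:=\delta S^{-1/4}\le\eta/2$.

If $|\tilde v_i|\le n^{-\gamma}$, then $|\tilde v_i|\le\eta/2$ and $B_i\ge\frac12\min(u_i^2,\eta|u_i|/2)$. This implies $|u_i|\le\lambda+2B_i/\lambda$. By (B.3), the other coordinates contribute at most $Cn^{-\gamma}\delta^2$ to $\|u\|_1$. Therefore
$$\|u\|_1\le C\lambda=C\delta_nn^{-\gamma/160}\log^2n .\qquad∎$$

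**Proof of Theorem 3.9.** We verify the assumptions of Theorem 3.8 with $\delta_n=n^{-1/3}\log n$ and $\gamma=1/20$. Clearly $\Pr(Y\in\mathcal M)\to0$.

The max–min formula for isotonic least squares gives, for $0\le j\le n-i$,
$$\tilde\mu_i-\mu_i\le\frac{Cj}n+\max_{l\le i}\frac{\xi_l+\dots+\xi_{i+j}}{i+j-l+1},$$
and there is a symmetric lower bound. By the inequalities of Doob and Rosenthal, the maximum has $L^p$-norm at most $C_p(j+1)^{-1/2}$ for every $p\geq2$.

Taking $j=0$ at the two ends shows that $\mathrm{TV}(\tilde v)=O_p(1)$. Together with (16), this implies that with probability tending to one, the variations and supremum norms of $\hat v$ and $\tilde v$ are at most $C\log n$. So (B.2) follows from (13).

Now take $j=\lceil n^{3\gamma}\rceil$ and $p$ large. With probability tending to one, $|\tilde v_i|\le n^{-\gamma}$ for all $j<i\le n-j$. The left-hand side of (B.3) is then at most $Cn^{3\gamma-1}\log^2n=o(n^{-\gamma}\delta_n^2)$.

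Theorem 3.8 now gives $\|\hat v-\tilde v\|_1=o_p(n^{-1/3})$. Finally, $\hat\mu-\tilde\mu=\hat v-\tilde v+\bar\varepsilon-\bar\xi$, and $\bar\varepsilon-\bar\xi=O_p(n^{-1/2})$. ∎
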